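\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\N}{\mathbb N}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bB}{\mathfrak B}
\newcommand{\bC}{\mathfrak C}
\newcommand{\bJ}{\mathfrak J}

\title[A short proof of the dichotomy for primitive actions of $S_\omega$]
{A short proof of the CSP dichotomy for structures preserved by primitive
actions of $S_\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Johnson graph, primitive permutation group, model-complete core,
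polymorphism, sunflower, constraint satisfaction problem}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Bodirsky and Bodor. Let $\bB$ be a
countably infinite structure with finite relational signature on which
$S_\omega=\Sym(\N)$ acts primitively by automorphisms. Then $\Csp(\bB)$ is in P,
or $\bB$ primitively positively constructs all finite structures and $\Csp(\bB)$
is NP-complete. The domain of $\bB$ can be identified with the set of
$k$-element subsets of $\N$. We show that unless some endomorphism maps this
domain onto a sunflower, every polymorphism just applies an injection of $\N$ to
one of its arguments. The sunflower case is the known case of equality
constraint languages. The argument rests on counting and on Ramsey's theorem.
It also reproves Thomas's maximality theorem for the action on $k$-element
sets, which the original proof takes as an input.
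\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} proved that the constraint
satisfaction problem (CSP) of every finite structure is in P or NP-complete, as
Feder and Vardi had conjectured~\cite{FV98}. Bodirsky and Pinsker conjectured
the same for finite-signature reducts of finitely bounded homogeneous structures
(see~\cite{BPP21,Bod21}). The most symmetric structures in the scope of their
conjecture are those preserved by all permutations of the domain, and these were
classified by Bodirsky and K\'ara~\cite{BK08}.

Bodirsky and Bodor~\cite{BB26} extended this classification to all countably
infinite structures that are preserved by a primitive action of $\Sym(\N)$. Up
to isomorphism, these are the first-order reducts of the \emph{Johnson graphs}
$\bJ(k)$, $k\geq1$. The vertices of $\bJ(k)$ are the $k$-element subsets of
$\N$, and two of them are adjacent if they have exactly $k-1$ common elements.

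Their proof, which is the only one we know of, has two main parts. One part
determines the model-complete cores. It builds a homogeneous Ramsey expansion of
$\bJ(k)$, describes its definable equivalence relations, and analyses how
canonical functions~\cite{BPT13} act on them. The outcome is combined with a
theorem of Mottet and Pinsker on range-rigid functions~\cite{MP21} and with
Thomas's description of the closed supergroups of $\Aut(\bJ(k))$~\cite{Tho96}.
The other part proves hardness, by a sequence of gadgets that interprets
not-all-equal satisfiability.

\subsection{Contributions}
We replace both parts by short direct arguments. A family of sets is a
\emph{sunflower} if any two distinct members have the same intersection, called
the \emph{kernel}. Theorems~\ref{thm:pol} and~\ref{thm:sunflower} together say
the following.

\begin{thm}\label{thm:intro}
Let $\bB$ be a first-order reduct of $\bJ(k)$, where $k\geq2$. Then $\bB$ has an
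endomorphism whose image is a sunflower, or every polymorphism of $\bB$ is of the
form $(u_1,\dots,u_n)\mapsto e(u_i)$ for some $i\leq n$ and some injection
$e\colon\N\to\N$.
\end{thm}

In the first case $\bB$ is homomorphically equivalent to one of the structures
treated by Bodirsky and K\'ara. In the second case every first-order definable
relation is primitively positively definable, and hardness needs no gadgets.
This gives the main theorem of Bodirsky and Bodor~\cite[Theorem~6.1]{BB26} in
full (Theorem~\ref{thm:complexity} and Corollary~\ref{cor:primitive}).

We also recover their description of the model-complete
cores~\cite[Theorem~5.27]{BB26}: the core of a first-order reduct of $\bJ(k)$ is
bi-definable with $\bJ(\ell)$ for some $\ell\leq k$. Our proof shows directly
that $\ell\in\{0,1,k\}$ (Corollary~\ref{cor:core}). The two strengthenings that
they prove separately~\cite[Theorems~7.1 and~8.1]{BB26}, and Thomas's theorem,
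follow in a few lines (Section~\ref{sect:further}).

The main new notion is that of an \emph{anchored} map: a map $f$ such that, for
each $p\in\N$, the sets $u$ with $p\in f(u)$ have a common element. By
averaging, an anchored map is induced by an injection or can shrink an
intersection of any size strictly between $0$ and $k$. By Ramsey's theorem,
every map is anchored on the subsets of some infinite set, or sends all of them
to sets with a common element. A minimal counterexample then leads from that
infinite set to all of $\N$. This last step takes the place of the theorems of
Mottet and Pinsker and of Thomas. Apart from Ramsey's theorem, K\H{o}nig's lemma
and the standard facts in Section~\ref{sect:prelims}, we use only the theorem of
Bodirsky and K\'ara and the strong small index property of $\Sym(\N)$. Both are
used in the same way in~\cite{BB26}.

Several ideas come from earlier work. From~\cite{BB26} we take the reduction to
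$k$-element sets, the encoding of points as kernels of sunflowers, and the
induction on $k$. The three cases of Proposition~\ref{prop:three} are those that
Bodirsky and Bodor find for canonical functions, and they too make sets disjoint
one pair at a time~\cite[Section~5.6]{BB26}. Lemma~\ref{lem:ramsey} is a variant
of the canonical Ramsey theorem of Erd\H{o}s and Rado~\cite{ER50}; its device of
moving a point slightly also appears in~\cite[Section~5.3]{BB26}. The last step
in the proof of Theorem~\ref{thm:pol} is an easy case of Yablonskii's lemma on
essential operations~\cite{Yab58}, and is close to the description of the optimal
colourings of powers of a complete graph by Greenwell and Lov\'asz~\cite{GL74}.
All of these steps are proved below.

\section{Preliminaries}\label{sect:prelims}
Throughout, $G:=\Sym(\N)$ and $V_k:=\binom{\N}{k}$, where $\binom Xk$ denotes
the set of $k$-element subsets of $X$. Elements of $\N$ are called
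\emph{points}. Maps are applied to sets elementwise and to tuples componentwise.
All structures are relational and at most countable; their signatures may be
infinite.

\subsection{Concepts from model theory}
A structure $\bA$ is \emph{$\omega$-categorical} if $\Aut(\bA)$ has finitely many
orbits on $A^n$ for each $n$. In that case, a structure $\bB$ with the same
domain is a \emph{first-order reduct} of $\bA$ (its relations are first-order
definable in $\bA$) exactly when $\Aut(\bA)\subseteq\Aut(\bB)$;
see~\cite[Section~6.3]{Hod97}. Structures that are first-order reducts of each
other are \emph{interdefinable}; if this holds up to isomorphism, they are
\emph{bi-definable}.

An $\omega$-categorical structure is a \emph{model-complete core} if each of its
endomorphisms agrees on each finite set with some automorphism. Up to
isomorphism, exactly one model-complete core is homomorphically equivalent to a
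given $\omega$-categorical structure $\bB$~\cite{Bod07}. It is called the
model-complete core of $\bB$.

\subsection{Concepts from constraint satisfaction}
If $\bB$ has finite signature, $\Csp(\bB)$ asks whether a given finite structure
maps homomorphically to $\bB$. A formula is \emph{primitive positive (pp)} if it
is built from atomic formulas with $\wedge$ and $\exists$. A
\emph{pp-interpretation} of $\bA$ in $\bB$ is a partial surjection $I$ from some
$B^d$ to $A$ such that the preimages of $A$, of equality, and of the relations
of $\bA$ are pp-definable in $\bB$. For finite signatures it yields a
polynomial-time reduction from $\Csp(\bA)$ to
$\Csp(\bB)$~\cite[Theorem~3.1.4]{Bod21}. We say that $\bB$ \emph{pp-constructs}
$\bA$ if $\bA$ arises from $\bB$ by pp-interpretations and homomorphic
equivalences~\cite{BOP18}.

A \emph{polymorphism} of $\bB$ is a homomorphism $\bB^n\to\bB$ for some
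$n\geq1$. It is \emph{essentially unary} if it depends on at most one argument.

\begin{thm}[Bodirsky and Ne\v{s}et\v{r}il~\cite{BN06}]\label{thm:BN}
In an $\omega$-categorical structure, the pp-definable relations are precisely
the relations preserved by all polymorphisms.
\end{thm}

\begin{thm}[{Bodirsky and K\'ara~\cite{BK08}; see also~\cite[Chapter~7]{Bod21}}]
\label{thm:BK}
Let $\bC$ be a countably infinite structure with $\End(\bC)=\End(C;\neq)$. If
some polymorphism of $\bC$ is not essentially unary, then $\bC$ has a binary
injective polymorphism. If $\bC$ has a binary injective polymorphism, then the
CSP of each finite-signature reduct of $\bC$ is in P.
\end{thm}

\section{Primitive Actions of \texorpdfstring{$\Sym(\N)$}{Sym(N)}}
The group $G$ acts on $V_k$, with finitely many orbits on each $V_k^n$. Its
orbits on pairs are the relations
\[S_t:=\{(u,v)\in V_k^2 : |u\cap v|=t\},\qquad 0\leq t\leq k.\]
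A relation or structure on $V_k$ is called \emph{invariant} if $G$ preserves it.
Invariant structures are $\omega$-categorical, and first-order reducts of
$\bJ(k)$ are invariant. We recall the argument of~\cite[Proposition~3.2]{BB26}.

\begin{prop}\label{prop:primitive}
A countably infinite structure that is preserved by a primitive action of $G$ is
isomorphic to an invariant structure on $V_k$ for some $k\geq1$.
\end{prop}
\begin{proof}
The stabiliser $H$ of an element is a maximal proper subgroup of $G$ of
countable index. Dixon, Neumann and Thomas~\cite{DNT86} proved that every
subgroup of $G$ of countable index lies between the pointwise and the setwise
stabiliser of some finite set $F\subseteq\N$. For $H$, the set $F$ is non-empty
because $H\neq G$. By maximality, $H$ is the setwise stabiliser of $F$. So the
given action and the action on $V_{|F|}$ are transitive with a common
stabiliser, and hence isomorphic.
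\end{proof}

\begin{defi}
Let $X\subseteq\N$ be infinite. A map $f\colon V_k\to V_k$ is \emph{standard on
$X$} if there is an injection $e\colon X\to\N$ with $f(u)=e(u)$ for all
$u\in\binom Xk$. It is \emph{standard} if it is standard on $\N$.
\end{defi}

For $k\geq1$ the injection is unique, because
\begin{equation}\label{eq:unique}
\{e(a)\}=\bigcap\big\{f(u) : a\in u\in\tbinom Xk\big\}.
\end{equation}
A standard map agrees with an element of $G$ on each finite subset of $V_k$, so
it is an endomorphism of every invariant structure.

\section{Polymorphisms over the Johnson Graph}
In this section we determine the polymorphisms of an invariant structure whose
endomorphisms preserve $S_0$ and $S_1$. The idea is that a polymorphism induces
an operation on points, and that this operation takes at most $k$ values on any
product of $k$-element sets.

\begin{thm}\label{thm:pol}
Let $k\geq2$, and let $\bB$ be an invariant structure on $V_k$ whose
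endomorphisms preserve $S_0$ and $S_1$. Then every polymorphism of $\bB$ is of
the form $(u_1,\dots,u_n)\mapsto e(u_i)$ for some $i\leq n$ and some injection
$e\colon\N\to\N$.
\end{thm}
\begin{proof}
Let $f$ be an $n$-ary polymorphism, and let $t\in\{0,1\}$. Given pairs
$(u_i,v_i)\in S_t$ for $i\leq n$, choose $\alpha_i\in G$ that maps $(u_1,v_1)$
to $(u_i,v_i)$. The endomorphism $w\mapsto f(\alpha_1(w),\dots,\alpha_n(w))$
maps $(u_1,v_1)$ to $(f(u),f(v))$. Hence $f$ preserves $S_0$ and $S_1$.

Call two tuples of points \emph{apart} if they differ in every coordinate.

\medskip\noindent
{\bf Claim 1.} There is a map $g\colon\N^n\to\N$ such that
\begin{enumerate}
\item[(a)] $g(u_1\times\dots\times u_n)\subseteq f(u)$ for all $u\in V_k^n$;
\item[(b)] $g(x)\neq g(y)$ whenever $x$ and $y$ are apart;
\item[(c)] $|g(P_1\times\dots\times P_n)|\leq2$ whenever $|P_i|\leq2$ for all $i$.
\end{enumerate}

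For $x\in\N^n$, choose $w^0,w^1,\ldots\in V_k^n$ with
$w^j_i\cap w^{j'}_i=\{x_i\}$ for all $i$ and all $j\neq j'$. Any two of the sets
$f(w^j)$ share exactly one point. So some point of $f(w^0)$ lies in infinitely
many of them. Call it $g(x)$, and discard the $w^j$ with $g(x)\notin f(w^j)$.
The remaining sets $f(w^j)$ are pairwise disjoint outside $\{g(x)\}$.

Let $x\in u_1\times\dots\times u_n$. For all but finitely many $j$ we have
$u_i\cap w^j_i=\{x_i\}$ for all $i$, and then $f(u)$ meets $f(w^j)$. Since
$f(u)$ is finite, it contains $g(x)$. This is (a). If $x$ and $y$ are apart,
choose disjoint $u_i,v_i\in V_k$ with $x_i\in u_i$ and $y_i\in v_i$. Then $f(u)$
and $f(v)$ are disjoint, so (b) follows from (a). For (c), take distinct points
$c_1,\dots,c_{k-2}$ outside all $P_i$, and sets $u_i\in V_k$ containing
$P_i\cup\{c_1,\dots,c_{k-2}\}$. By (b), the $k-2$ values $g(c_j,\dots,c_j)$ are
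distinct and lie outside $g(P_1\times\dots\times P_n)$. By (a), these values and
$g(P_1\times\dots\times P_n)$ all fit into the $k$-element set $f(u)$. This
gives (c).

\medskip\noindent
{\bf Claim 2.} If $g(a,z)\neq g(b,z)$ for some $a,b\in\N$ and $z\in\N^{n-1}$,
then $g(a,\cdot)$ is constant.

Let $y$ be apart from $z$. By (c), both $g(a,y)$ and $g(b,y)$ lie in
$\{g(a,z),g(b,z)\}$. By (b) this forces $g(a,y)=g(a,z)$ and $g(b,y)=g(b,z)$. In
particular, $y$ can take over the role of $z$. The claim follows, since every
tuple is apart from some $y$ that is apart from $z$.

\medskip
By (b), $g$ is not constant. After permuting the arguments, we may therefore
assume that the hypothesis of Claim~2 holds for some $a,b,z$. Let $y$ be apart
from $z$. For every $c\neq a$ we have $g(c,z)\neq g(a,y)=g(a,z)$, so
$g(c,\cdot)$ is constant as well, by Claim~2. Thus $g(x)=e(x_1)$ for some map
$e$, which is injective by (b). By (a) we have $e(u_1)\subseteq f(u)$, and both
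sets have $k$ elements.
\end{proof}

\begin{cor}\label{cor:aut}
The automorphisms of $\bJ(k)$ are the maps induced by $G$. Hence the first-order
reducts of $\bJ(k)$ are exactly the invariant structures on $V_k$.
\end{cor}
\begin{proof}
This is clear for $k\leq1$. The distance of $u$ and $v$ in $\bJ(k)$ is
$k-|u\cap v|$, so automorphisms preserve $S_0$ and $S_1$. For $k\geq2$ they are
standard, by Theorem~\ref{thm:pol} applied to $(V_k;S_0,S_1)$. A surjective
standard map is induced by a permutation.
\end{proof}

\subsection{Hardness}
The following observation is well known.

\begin{lem}\label{lem:hard}
Let $k\geq1$, and let $\bB$ be an invariant structure on $V_k$ whose
polymorphisms all have the form given in Theorem~\ref{thm:pol}. Then every
invariant relation is pp-definable in $\bB$, and $\bB$ pp-interprets all finite
structures.
\end{lem}
\begin{proof}
The polymorphisms preserve all invariant relations, so Theorem~\ref{thm:BN}
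gives the first statement. Let $\bA$ be finite. For large $d$ the group $G$ has
at least $|A|$ orbits on $V_k^d$, so there is a surjection $I\colon V_k^d\to A$
that is constant on each orbit. The preimage of any relation on $A$ is
invariant, so $I$ is a pp-interpretation.
\end{proof}

\section{The Model-Complete Cores of Invariant Structures}
In this section we show that an invariant structure has only standard
endomorphisms, or an endomorphism onto a sunflower
(Theorem~\ref{thm:sunflower}). Up to and including that theorem, $k\geq1$ and
$\bB$ is an invariant structure on $V_k$.

\subsection{Compactness}
We begin with the usual compactness argument and one consequence of it.

\begin{lem}\label{lem:compact}
Let $R\subseteq V_k^2$ be invariant. Suppose that for every finite
$A\subseteq V_k$ some $h\in\End(\bB)$ satisfies $h(A)^2\subseteq R$. Then some
$h\in\End(\bB)$ satisfies $h(V_k)^2\subseteq R$.
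\end{lem}
\begin{proof}
Enumerate $V_k$ as $u_1,u_2,\dots$, and consider the tuples
$(h(u_1),\dots,h(u_n))$, for $h\in\End(\bB)$, in which all pairs of entries lie
in $R$. Their $G$-orbits form an infinite, finitely branching tree, which has an
infinite branch by K\H{o}nig's lemma. Using $G$, choose representatives along
the branch so that each extends the previous one. They define a map that agrees
with an endomorphism on each finite set, and this map is as required.
\end{proof}

\begin{lem}\label{lem:collapse}
If some $f\in\End(\bB)$ identifies two adjacent sets, then $\bB$ has an
endomorphism whose image contains no two adjacent sets.
\end{lem}
\begin{proof}
For finite $A\subseteq V_k$, choose $h\in\End(\bB)$ with $|h(A)|$ minimal. If
$h(A)$ contained two adjacent sets, then $f\alpha h(A)$ would be smaller for a
suitable $\alpha\in G$. So Lemma~\ref{lem:compact} applies with
$R=V_k^2\setminus S_{k-1}$.
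\end{proof}

\subsection{Anchored maps}

\begin{defi}
Let $f\colon V_k\to V_k$, and let $X\subseteq\N$ be infinite. A point $a$ is an
\emph{anchor of the point $p$ on $X$} if $a\in u$ for every $u\in\binom Xk$ with
$p\in f(u)$. The map $f$ is \emph{anchored on $X$} if every point has an anchor
on $X$, and \emph{anchored} if it is anchored on $\N$.
\end{defi}

If $p$ lies in no $f(u)$ with $u\in\binom Xk$, then every point is an anchor of
$p$ on $X$. An anchor on $X$ remains an anchor on every infinite subset of $X$.

\begin{lem}\label{lem:average}
Let $f\colon V_k\to V_k$ be anchored, and let $0<t<k$. If
$|f(u)\cap f(v)|\geq t$ for all $(u,v)\in S_t$, then $f$ is standard.
\end{lem}
\begin{proof}
Choose an anchor $\pi(p)$ for each point $p$, and put
$f(u)_a:=f(u)\cap\pi^{-1}(a)$. Then $f(u)$ is the disjoint union of the $k$ sets
$f(u)_a$ with $a\in u$, and
\begin{equation}\label{eq:parts}
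f(u)\cap f(v)=\bigcup_{a\in u\cap v}\big(f(u)_a\cap f(v)_a\big).
\end{equation}
For fixed $u$, the $k$ numbers $|f(u)_a|$ have average $1$. If they were not all
equal to $1$, the $t$ smallest would have sum less than $t$.
By~\eqref{eq:parts}, a set $v$ that meets $u$ in exactly the corresponding $t$
points would then violate the hypothesis. So $f(u)_a$ is a singleton whenever
$a\in u$. Now~\eqref{eq:parts} and the hypothesis give $f(u)_a=f(v)_a$ whenever
$(u,v)\in S_t$ and $a\in u\cap v$.

If $u$ and $u'$ are adjacent and contain $a$, then some $v\in V_k$ meets both in
the same $t$-element set containing $a$, and so $f(u)_a=f(v)_a=f(u')_a$. Any two
sets containing $a$ are joined by a path in $\bJ(k)$ of sets containing $a$.
Hence $f(u)_a=\{e(a)\}$ for a point $e(a)$ that does not depend on $u$. Then
$f(u)=e(u)$ for all $u$, and $e$ is injective because $\pi(e(a))=a$.
\end{proof}

\begin{cor}\label{cor:disjoint}
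If some $f\in\End(\bB)$ is anchored but not standard, then $\bB$ has an
endomorphism whose image consists of pairwise disjoint sets.
\end{cor}
\begin{proof}
Let $M$ be the monoid generated by $f$ and the action of $G$. It preserves
$R:=S_0\cup S_k$, because anchored maps preserve disjointness. For each $t$ with
$0<t<k$, Lemma~\ref{lem:average} shows that $f$ shrinks the intersection of some
pair in the orbit $S_t$. By iteration, every pair is mapped into $R$ by some
element of $M$. Treating the pairs of a finite set $A$ one after the other, we
obtain $h\in M$ with $h(A)^2\subseteq R$. Now apply Lemma~\ref{lem:compact}.
\end{proof}

\subsection{Finding anchors}
The next lemma contains our only use of Ramsey's theorem~\cite{Ram30}: if the
$d$-element subsets of an infinite set are coloured with finitely many colours,
then all $d$-element subsets of some infinite subset have the same colour.

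\begin{lem}\label{lem:ramsey}
Let $f\colon V_k\to V_k$, and let $F\subseteq\N$ be finite. Then there is an
infinite $X\subseteq\N\setminus F$ such that every point without an anchor on
$F\cup X$ lies in all or in none of the sets $f(u)$ with $u\in\binom Xk$.
\end{lem}
\begin{proof}
Write $f_i(u)$ for the $i$-th smallest element of $f(u)$. Say that two pairs
$(u,v),(u',v')\in V_k^2$ have the same \emph{type} if the first is mapped to the
second by a bijection $F\cup u\cup v\to F\cup u'\cup v'$ that is the identity on
$F$ and increasing outside $F$. There are finitely many types. For each type
there is a $d$ such that $(u,v)\mapsto(u\cup v)\setminus F$ is a bijection from
the pairs of this type to $\binom{\N\setminus F}{d}$. Applying Ramsey's theorem
once per type, we find $Y=\{y_0<y_1<\cdots\}\subseteq\N\setminus F$ such that,
for $u,v\in\binom{F\cup Y}{k}$, the set $\{(i,j) : f_i(u)=f_j(v)\}$ depends only
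on the type of $(u,v)$. Put $X:=\{y_0,y_2,y_4,\dots\}$.

Suppose that $p$ has no anchor on $F\cup X$, and that $p=f_i(u)$ for some
$u\in\binom Xk$. Let $1\leq m\leq k$, and let $y_{2n}$ be the $m$-th element of
$u$. It is not an anchor of $p$, so $p=f_j(v)$ for some $j$ and some
$v\in\binom{F\cup X}{k}$ with $y_{2n}\notin v$. Obtain $u'$ from $u$ by replacing
$y_{2n}$ with $y_{2n+1}$. Then $(u',v)$ has the same type as $(u,v)$, so
\[f_i(u')=f_j(v)=f_i(u).\]
It follows that $f_i(w)=f_i(w')$ for all $w,w'\in\binom Yk$ such that $(w,w')$
has the type of $(u,u')$. In other words, $f_i(w)$ does not change when the
$m$-th element of $w$ is increased within $Y$, as long as it remains the $m$-th
element. This holds for every $m$. By such moves, starting with the largest
element, $w$ can be turned into any member of $\binom Yk$ that lies entirely
above it. Hence $f_i$ is constant on $\binom Yk$, with value $p$.
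\end{proof}

\subsection{Endomorphisms}
We now pass from infinite subsets of $\N$ to the whole of $\N$.

\begin{prop}\label{prop:three}
At least one of the following holds.
\begin{enumerate}
\item Every endomorphism of $\bB$ is standard.
\item The sets in the image of some endomorphism have a common point.
\item The image of some endomorphism consists of pairwise disjoint sets.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that (2) and (3) fail, and let $f\in\End(\bB)$. If $\beta$ is a bijection
from $\N$ to some $X\subseteq\N$, then $u\mapsto f(\beta(u))$ is an endomorphism
with image $\{f(u) : u\in\binom Xk\}$. It is anchored, or standard, exactly when
$f$ is so on $X$. Therefore Corollary~\ref{cor:disjoint} with the failure of
(3), and Lemma~\ref{lem:ramsey} with the failure of (2), give the following.
\begin{enumerate}
\item[(A)] If $f$ is anchored on an infinite set, then it is standard on that set.
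\item[(B)] For every finite $F$ there is an infinite $X\subseteq\N\setminus F$
such that a point without an anchor on $F\cup X$ lies in no $f(u)$ with
$u\in\binom Xk$.
\end{enumerate}
Taking $F=\emptyset$, we see that $f$ is anchored, and hence standard, on some
infinite set. So the image of every endomorphism contains two adjacent sets. By
Lemma~\ref{lem:collapse}, \emph{no endomorphism identifies two adjacent sets}.

Assume that $f$ is not standard. By (A), some point $q$ has no anchor on $\N$,
that is, the sets $u$ with $q\in f(u)$ form a non-empty family with empty
intersection. As these sets are finite, finitely many of them already have empty
intersection. Let $F$ be the union of those, and let $X$ be as in (B). Then $f$
is not anchored on $F\cup X$. Choose a minimal $D\subseteq F$ such that $f$ is
not anchored on $D\cup X$, and a point $p$ without an anchor on $D\cup X$. Then
$p$ has no anchor on $F\cup X$ either, so
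\begin{equation}\label{eq:none}
p\notin f(u)\quad\text{for all }u\in\tbinom Xk.
\end{equation}
In particular, $D\neq\emptyset$.

Let $a\in D$. By minimality and (A), $f$ is standard on
$(D\cup X)\setminus\{a\}$; let $e_a$ be the corresponding injection. Since $a$
is not an anchor of $p$ on $D\cup X$, the point $p$ lies in the image of $e_a$.
So $p=e_a(a^*)$ for some $a^*$, and $a^*\in D\setminus\{a\}$ by~\eqref{eq:none}.

Now fix $a\in D$, and put $b:=a^*$ and $c:=b^*$. Then $b\neq c$, and $e_a$ and
$e_b$ agree on $X$ by~\eqref{eq:unique}. For $r\in\binom X{k-1}$ we obtain
\[f(r\cup\{b\})=e_a(r)\cup\{p\}=e_b(r)\cup\{p\}=f(r\cup\{c\}).\]
So $f$ identifies two adjacent sets, a contradiction.
\end{proof}

\begin{thm}\label{thm:sunflower}
Every endomorphism of $\bB$ is standard, or $\bB$ has an endomorphism whose image
is a sunflower.
\end{thm}
\begin{proof}
We use induction on $k$. The set $V_1$ is itself a sunflower, so let $k\geq2$.
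By Proposition~\ref{prop:three} we may assume that there are $f\in\End(\bB)$ and
a point $p$ that lies in every $f(u)$.

For $a\in\N$, let $\bB_a$ be the structure on $\binom{\N\setminus\{a\}}{k-1}$ for
which $r\mapsto r\cup\{a\}$ is an embedding into $\bB$. After renaming points,
it is an invariant structure on $V_{k-1}$. Each $\alpha\in G$ with $\alpha(p)=a$
induces an isomorphism $\bB_p\to\bB_a$. The map $h(u):=f(u)\setminus\{p\}$ is a
homomorphism $\bB\to\bB_p$. If the image of some $g\in\End(\bB_p)$ is a
sunflower, then so is the image of the endomorphism $u\mapsto g(h(u))\cup\{p\}$
of $\bB$, and we are done.

Otherwise $k\geq3$, and by induction every endomorphism of $\bB_p$ is standard.
Hence every homomorphism $\bB_a\to\bB_p$ is induced by an injection. Applying
this to $r\mapsto h(r\cup\{a\})$, we find injections $e_a$ with
$h(u)=e_a(u\setminus\{a\})$ whenever $a\in u\in V_k$. For $r\in V_{k-1}$ it
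follows that
\[K(r):=\bigcap\{h(u) : r\subseteq u\in V_k\}=e_a(r\setminus\{a\})
\qquad\text{for every }a\in r.\]
So $|K(r)|=k-2$, and $K(r)\neq K(r')$ whenever $r$ and $r'$ are distinct and
share a point. As $k\geq3$, any two $(k-1)$-element subsets of a set $u\in V_k$
share a point. Thus $h(u)$ has $k$ distinct subsets of size $k-2$. This is
impossible, since $|h(u)|=k-1$.
\end{proof}

\subsection{Classification of the cores}

\begin{cor}\label{cor:core}
Let $k\in\N$, and let $\bB$ be a first-order reduct of $\bJ(k)$. Then the
model-complete core of $\bB$ is isomorphic to an invariant structure on $V_\ell$
with only standard endomorphisms, for some $\ell\leq k$ with $\ell\in\{0,1,k\}$.
In particular, it is bi-definable with $\bJ(\ell)$.
\end{cor}
\begin{proof}
An invariant structure on $V_\ell$ with only standard endomorphisms is a
model-complete core. Its automorphisms are the maps induced by $G$, so it is
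interdefinable with $\bJ(\ell)$ by Corollary~\ref{cor:aut}.

If $\bB$ itself is not such a structure, then $k\geq1$, and by
Theorem~\ref{thm:sunflower} some endomorphism maps $V_k$ into a sunflower
$W\subseteq V_k$. Adding members if necessary, we may take $W$ to be infinite.
The substructure induced on $W$ is homomorphically equivalent to $\bB$. Every
permutation of $W$ is induced by an element of $G$, so this substructure is
isomorphic to an invariant structure on $V_1$. If its endomorphisms are all
injective, then they are standard, and we take $\ell=1$. Otherwise it has a
constant endomorphism, by Lemma~\ref{lem:collapse} for $k=1$, and we take
$\ell=0$.
\end{proof}

\section{Complexity Classification}
We can now prove the theorem of Bodirsky and Bodor.

\begin{thm}\label{thm:complexity}
Let $\bC$ be the model-complete core of a first-order reduct $\bB$ of $\bJ(k)$,
where $k\in\N$. Then precisely one of the following holds.
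\begin{enumerate}
\item $|C|=1$.
\item $C$ is countably infinite, $\End(\bC)=\End(C;\neq)$, and some binary
polymorphism of $\bC$ is injective.
\item $\bC$ pp-interprets all finite structures.
\end{enumerate}
In cases (1) and (2), every finite-signature reduct of $\bB$ has its CSP in P.
In case (3), some finite-signature reduct of $\bB$ has an NP-complete CSP; if
$\bB$ has finite signature, then $\Csp(\bB)$ itself is NP-complete.
\end{thm}
\begin{proof}
By Corollary~\ref{cor:core} we may assume that $\bC$ is an invariant structure on
some $V_\ell$ with only standard endomorphisms. If $\ell=0$, then (1) holds. If
$\ell\geq2$, then (3) holds by Theorem~\ref{thm:pol} and Lemma~\ref{lem:hard}.
Let $\ell=1$, so that $\End(\bC)=\End(C;\neq)$. If all polymorphisms are
essentially unary, then Lemma~\ref{lem:hard} gives (3). If not,
Theorem~\ref{thm:BK} gives (2).

Case (1) clearly excludes the other two. Suppose that (2) holds, with the
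injective polymorphism $f$, and that $I$ is a pp-interpretation of
$(\{0,1\};\neq,\{0\})$ in $\bC$. Take tuples $a,b$ with $I(a)\neq I(b)$. Since
$f$ preserves $I^{-1}(\neq)$, we have $I(f(a,b))\neq I(f(b,a))$. But $f$ is
injective, so the same equalities hold among the entries of $f(a,b)$ as among
those of $f(b,a)$. Some automorphism of $\bC$ therefore maps one of these tuples
to the other. This contradicts the definability of $I^{-1}(\{0\})$, so (2)
excludes (3).

Reducts of $\bB$ and $\bC$ to the same signature are homomorphically equivalent,
and so have the same CSP. For a finite signature, this CSP is trivial in case
(1), and in P in case (2) by Theorem~\ref{thm:BK}. In case (3), finitely many
relations of $\bC$ suffice to pp-interpret the triangle $K_3$, so
$3$-colourability reduces to the CSP of every finite-signature reduct that
contains them. Finally, all these problems lie in NP. Indeed, a satisfiable
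instance with $n$ elements has a solution in $\bB$ that uses only the first $kn$
points. Such a solution can be verified in polynomial time, because each
relation is a union of finitely many $G$-orbits.
\end{proof}

\begin{cor}\label{cor:primitive}
Suppose that $\Sym(\N)$ acts primitively by automorphisms on a countably infinite
structure $\bB$ with finite signature. Then $\Csp(\bB)$ is in P, or $\bB$
pp-constructs all finite structures and $\Csp(\bB)$ is NP-complete.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:primitive} and Corollary~\ref{cor:aut}, $\bB$ is
isomorphic to a first-order reduct of some $\bJ(k)$. Apply
Theorem~\ref{thm:complexity}, and note that $\bB$ pp-constructs every structure
that its model-complete core pp-interprets.
\end{proof}

\section{Further Consequences}\label{sect:further}
The results of this section are not needed for the dichotomy. The first one
contains Theorems~7.1 and~8.1 of~\cite{BB26}.

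\begin{cor}\label{cor:ppdef}
For a first-order reduct $\bB$ of $\bJ(k)$ with $k\geq2$, the following are
equivalent.
\begin{enumerate}
\item $\bB$ is a model-complete core that is interdefinable with $\bJ(k)$.
\item Every invariant relation is pp-definable in $\bB$.
\item There are non-empty sets $I_1,\dots,I_m\subseteq\{0,\dots,k-1\}$ with empty
intersection such that each of the relations $\bigcup_{t\in I_j}S_t$ is
pp-definable in $\bB$.
\end{enumerate}
If these conditions hold, then all polymorphisms of $\bB$ are essentially unary.
\end{cor}
\begin{proof}
Under (1) the endomorphisms preserve $S_0$ and $S_1$, so Theorem~\ref{thm:pol}
and Lemma~\ref{lem:hard} give (2) and the final statement. To get (3) from (2),
take $\{0\}$ and $\{1\}$. Assume (3). An endomorphism onto a sunflower with
kernel $K$ would preserve the given relations, which forces $|K|\in I_j$ for
all $j$. So there is no such endomorphism. By Theorem~\ref{thm:sunflower} all
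endomorphisms are standard, and (1) follows.
\end{proof}

\begin{cor}[{Thomas~\cite[Example~1.2]{Tho96}}]
If a subgroup $H$ of $\Sym(V_k)$ is closed under pointwise convergence and
properly contains the group induced by $G$, then $H=\Sym(V_k)$.
\end{cor}
\begin{proof}
Let $\bB$ be the structure whose relations are the orbits of $H$ on tuples. An
element of $H$ that is not induced by $G$ is a non-standard endomorphism of
$\bB$, so $\bB$ has an endomorphism onto a sunflower $W$. Hence every $H$-orbit
of $n$-tuples with distinct entries meets $W^n$. All such tuples in $W^n$ lie in
one $G$-orbit. So $H$ is $n$-transitive for every $n$, and being closed, it
equals $\Sym(V_k)$.
\end{proof}

\section{Conclusion and Open Problems}
For first-order reducts of $\bJ(k)$, the complexity dichotomy comes down to one
alternative: an endomorphism collapses the structure to a sunflower, or there
are no polymorphisms beyond those that every invariant structure has.

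Bodirsky and Bodor propose to treat next all structures that are interpretable
in $(\N;=)$ and have a primitive automorphism group. An example of such a group
is the wreath product $\Sym(\N)\wr\Sym(\{1,2\})$ acting on $\N^2$. Anchors can be
defined in that setting too, since each element depends on only finitely many
points. However, Lemma~\ref{lem:average} averages over all $t$-element subsets
of a set, and Corollary~\ref{cor:disjoint} needs the resulting pairs to form a
single orbit. Is there a substitute for this argument that covers the other
primitive groups?

\end{document}
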